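# What Cascade Connections Add to Constructive Neural Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We analyze the cascade-correlation algorithm with no assumption on the input distribution. Sign or sigmoidal hidden units are installed one at a time and frozen, and each maximizes a standard objective function up to a constant factor. If the target solves a strongly monotone equation given by a one-hidden-layer network of total output weight $B$, the squared error after $n$ units is $O(B^2/n)$ in every dimension. For one such family, with $B=2$ and $O(\log n)$ suitably distributed inputs, every $n$-unit network with one hidden layer has squared error $\Omega(1/\log^2 n)$. We also prove converses for sign units, in the worst case over input distributions, extra inputs and permitted choices of units. For a bounded scalar target on a finite integer grid, and sufficiently inexact maximization, the network size is determined up to polynomials by how well the first unit alone can correlate with the target. For a two-valued target of margin $\gamma$ on a finite subset of $\mathbb R^d$, the covariance objective needs $\Theta(\gamma^{-2})$ units for a fixed small error and any fixed positive tolerance in the maximization. With exact maximization it needs $\Omega((d\gamma)^{-1/2})$ units.**

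Keywords— **Cascade-correlation, constructive algorithms, input weight freezing, depth separation, boosting.**

## I. Introduction

A constructive algorithm starts from a network without hidden units and enlarges it during training. The best known example is cascade-correlation [2]. Each new unit receives the inputs and the activations of all earlier units. It is trained to correlate with the residual error, its incoming weights are frozen, and the output layer is refitted. A deep network is thus grown by a sequence of one-unit problems.

### A. Does the Depth Contribute Anything?

Kwok and Yeung [1] derived a family of objective functions for the new unit and proved convergence under freezing. For a finite sum of hidden unit functions they obtained squared error $O(1/n)$, extending [4]. This guarantee holds in any dimension and for any input measure.

Their proof compares the new unit with members of one fixed set of functions. It therefore gives the same bound if all connections between hidden units are deleted. Experiments are not encouraging either: Prechelt [5] found it slightly better not to cascade on his benchmarks. For nonlinear output units, [1] derives an objective function but no convergence theorem.

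We ask which targets admit a guarantee of the kind in [1] once the cascade connections are taken into account.

### B. Summary of the Results

A new unit can read the current network output, since that output is a linear combination of its inputs. Consequently, a shallow network need not be able to *compute* the target. It suffices that a shallow network, given a proposed output, can indicate a direction toward the correct one.

1. This principle gives the rate $O(1/n)$ for implicitly defined targets (Theorem 1). They include networks with an unknown monotone Lipschitz output function and equilibria of contractive recurrent networks.
2. On such targets the greedy cascade can be exponentially smaller than every network with one hidden layer, however that network is trained (Theorem 2).
3. For sign units and scalar targets on a grid, we characterize the worst-case size up to polynomials when maximization is sufficiently inexact (Theorem 3). Every target with a polynomial guarantee of this kind can be approximated with two hidden layers and polynomial size (Corollary 2).
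4. For two-valued targets and the covariance objective, we determine the worst-case size up to a constant factor under inexact maximization, and up to polynomials under exact maximization (Theorem 4).

The lower bounds apply to each individual target. They allow the network extra inputs on which the target function does not depend.

### C. Organization

Section II contains the convergence rates and Section III the characterizations. Section IV relates them to earlier work, and Section V discusses their scope in practice. All proofs are in the Appendix.

## II. Convergence for Implicitly Defined Targets

Let $\mu$ be a probability measure on $X\subseteq\mathbb R^d$, and let $f:X\to\mathbb R^k$ be a square integrable target. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the $L^2(\mu)$ norm. The letter $C$ denotes absolute constants.

The transfer function $\sigma$ is measurable, satisfies $|\sigma|\le1$, and tends to $\pm1$ at $\pm\infty$. Examples are $\tanh$ and $\operatorname{sgn}$, where $\operatorname{sgn}0=1$. After $g_1,\dots,g_n$ have been installed, the *candidates* are the functions
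$$g(x)=\sigma\Big(w\cdot x+w_0+\sum_{i\le n}c_ig_i(x)\Big).\tag{1}$$
Let $P_n$ be the orthogonal projection onto $\operatorname{span}\{1,g_1,\dots,g_n\}$. The network output is $f_n=P_nf$, taken coordinatewise, and the residual is $e_n=f-f_n$.

Put $\langle e_n,g\rangle=\mathbb E[e_ng]\in\mathbb R^k$. The objective functions are
$$S_1=\frac{|\langle e_n,g\rangle|^2}{\|g\|^2},\qquad S_2=|\langle e_n,g\rangle|^2,\qquad S_3=\frac{|\langle e_n,g\rangle|^2}{\operatorname{Var}g},\qquad S_{fujita}=\frac{|\langle e_n,g\rangle|^2}{\|g-P_ng\|^2},$$
with $0/0=0$. The first three are from [1] and the last is from [3]. The residual has mean zero, so for one output $S_2$ is the square of the covariance objective $S_{cascor}$ of [2]. For sign units, $S_1=S_2$.

Fix one of these objectives $S$ and a number $\tau\in(0,1]$. A *$\tau$-run* is a sequence of units in which each $g_{n+1}$ is a candidate with $S(g_{n+1})\ge\tau^2\sup_gS(g)$. Exact maximization is the case $\tau=1$.

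### A. The Rate of Convergence

A *sign unit* on a Euclidean space is the sign of an affine function. A function has *variation at most $b$* if it equals $\int g\,dm(g)$ pointwise, where $m$ is a signed or vector measure on sign units of total variation at most $b$. For a one-hidden-layer network of sign or tanh units, one can take for $b$ the sum of the lengths of its output weights and bias.

**Definition.** A function $\Phi:X\times\mathbb R^k\to\mathbb R^k$ is a *certificate for $f$ of cost $B$* if it is an affine function of $t$ plus a function of $(x,t)$ of variation at most $B$, and
$$\Phi(x,t)\cdot(f(x)-t)\ge|f(x)-t|^2\qquad\text{for all }x,t.\tag{2}$$

Condition (2) holds, in particular, if $t=f(x)$ solves $\Phi(x,t)=0$ and $-\Phi$ is strongly monotone in $t$ with constant 1.

**Theorem 1.** *If $f$ has a certificate of cost $B$, then for every $\mu$, every objective above and every $\tau$-run,*
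$$\|e_n\|^2\le\frac{B^2}{\tau^2n}.$$

The algorithm does not need to know the certificate. The choice $\Phi=f(x)-t$ recovers the $O(1/n)$ rate for one-hidden-layer targets. Other choices give the following.

**Corollary 1.** *Theorem 1 applies to these targets.*

*(a) $f=\varphi(h)$, where the scalar function $h$ has variation at most $b$ and $\varphi$ is nondecreasing and $L$-Lipschitz. Here $B=2Lb$.*

*(b) A solution of $f(x)=G(x,f(x))$, where $G$ has variation at most $b$ and, for some $\lambda>0$ and all $x,t,t'$,*
$$(G(x,t)-G(x,t'))\cdot(t-t')\le(1-\lambda)|t-t'|^2.$$
*Here $B=b/\lambda$, for any number of outputs.*

*(c) A maximum of $m$ affine functions, if this maximum lies in $[0,1]$ on $X$. Here $B=m/2$, whatever the slopes.*

Part (a) covers the targets for which a nonlinear output unit would normally be introduced. A cascade with a linear output handles all monotone Lipschitz output functions at once.

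### B. Comparison with a Single Hidden Layer

Let $s(x)$ be the number of nonnegative coordinates of $x\in\mathbb R^d$, and define
$$f^{(d)}(x)=\frac2d\Big\lfloor\frac{s(x)}2\Big\rfloor .$$

**Theorem 2.** *There is a smooth probability density on $\mathbb R$ with the following property. Let the $d$ inputs be independent with this density, and let $n\ge2$ and $d\ge C\log n$. Then every $\tau$-run on $f^{(d)}$ satisfies $\|e_n\|^2\le4/(\tau^2n)$. In contrast,*
$$\|f^{(d)}-F\|^2\ge\frac1{8d^2}$$
*whenever $F$ is an affine function plus $\sum_{i\le n}\sigma_i(w_i\cdot x)$, with arbitrary weights $w_i$ and measurable, polynomially bounded functions $\sigma_i$.*

To bring the squared error below $1/(8d^2)$, the frozen cascade therefore uses $O(d^2/\tau^2)$ units. A single hidden layer needs $e^{\Omega(d)}$ units, even if all its weights are optimized jointly.

## III. The Worst-Case Size of the Network

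In this section $\sigma=\operatorname{sgn}$, there is one output, and $X$ is finite.

The bounds above remain valid if the network receives extra real inputs $z$, jointly distributed with $x$ in any way. We include this in the definition of a guarantee. For a given objective, let $n_\tau(f,\varepsilon)$ be the least $n$ such that
$$\|e_n\|^2\le\varepsilon$$
for every $\tau$-run, every number of extra inputs and every joint distribution of $(x,z)$.

### A. Real-Valued Targets

For $f:X\to[0,1]$, let $W_\varepsilon(f)$ be the least $W\ge1$ such that
$$\operatorname{Var}_\nu f\le\varepsilon+W\max_g\operatorname{Cov}_\nu(f,g)\qquad\text{for every distribution }\nu\text{ on }X.\tag{3}$$
The maximum is over sign units on $\mathbb R^d$. It is the optimal value of $S_{cascor}$ for the *first* hidden unit. Thus $W_\varepsilon(f)$ makes no reference to cascading.

**Theorem 3.** *Let $X\subseteq\{-q,\dots,q\}^d$ for an integer $q\ge1$, and put $\Lambda=d\log(2dq)$. Let $f:X\to[0,1]$, $0<\varepsilon<1/4$ and $W=W_\varepsilon(f)$.*

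*(a) For every objective and every $\tau$,*
$$n_\tau(f,7\varepsilon)\le\frac{C\Lambda^2W^4}{\tau^2\varepsilon^3}.$$

*(b) Suppose $\tau\le1/3$ for $S_1$ or $S_2$, or $\tau^2\le\varepsilon/6$ for $S_3$ or $S_{fujita}$. Then*
$$n_\tau(f,\varepsilon/2)\ge W-8.$$
*One extra input suffices for this bound.*

Part (a) says that cascade-correlation is a boosting algorithm for regression. If its first unit makes progress under every distribution, it converges at a polynomial rate under every distribution. It does so without reweighting or partitioning the training patterns.

For example, let $f=u/v\in[0,1]$, where $v\ge1$ and both $u$ and $v$ have variation at most $b$. With $m=\mathbb E_\nu f$ we have $\operatorname{Var}_\nu f\le\mathbb E_\nu[(f-m)(u-mv)]$. Hence $W_\varepsilon(f)\le2b$, and such quotients of networks are covered.

Part (b) limits the depth that such a guarantee can exploit.

**Corollary 2.** *Under the assumptions of Theorem 3(b), let $n=n_\tau(f,\varepsilon/2)$. Some network with two hidden layers and at most $C(n+8)^2\varepsilon^{-3/2}\log(2|X|)$ sign units is within $4\sqrt\varepsilon$ of $f$ at every point of $X$.*

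### B. Two-Valued Targets

For disjoint nonempty finite sets $X_0,X_1\subset\mathbb R^d$, define the *margin*
$$\gamma=\min_{\nu_0,\nu_1}\max_g\big(\mathbb E_{\nu_1}g-\mathbb E_{\nu_0}g\big)=\max_h\Big(\min_{X_1}h-\max_{X_0}h\Big).\tag{4}$$
Here $\nu_y$ is a distribution on $X_y$, $g$ is a sign unit, and $h$ is a convex combination of sign units. The equality is the minimax theorem. The margin is positive because sign units span all functions on a finite set.

**Theorem 4.** *Let $f=y$ on $X_y$ for $y=0,1$, and let $\varepsilon<1/9$. For the objective $S_2=S_{cascor}^2$,*
$$\max\left\{\frac{(1-\tau)^2}{800\,\gamma^2},\ \frac1{10\sqrt{d\gamma}}\right\}\le n_\tau(f,\varepsilon)\le\left\lceil\frac4{\tau^2\gamma^2\varepsilon}\right\rceil .$$
*The second lower bound uses one extra input and a run of exact maximizers.*

For fixed $\tau<1$ and $\varepsilon$, the size is $\Theta(\gamma^{-2})$ for every two-valued target.

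Consider $f(x)=x\bmod2$ on $\{0,\dots,2^\ell-1\}$. A cascade of $\ell$ sign units computes it by extracting binary digits. The uniform distributions on the even and odd points give $\gamma\le2^{2-\ell}$, so an exact run can need $2^{\ell/2}/20$ units. Hence the finite-sum rate of [1] does not extend, with polynomial constants, to targets that are themselves small cascades.

## IV. Related Work on Convergence and Depth

The rates in [1], [4], [6]–[8] and the entropy-based improvement of Siegel and Xu [9] concern a fixed set of basis functions. Our Lemma 1 is the usual recursion from this literature. Theorem 2 shows that no analysis of one-hidden-layer networks can yield Theorem 1.

The closest ideas come from boosting and calibration. Kalai [10] learned monotone functions of additive models by boosting correlations with regression graphs. The monotonicity argument behind Corollary 1(a) also underlies the Isotron [11] and the single-index learner of Gollakota *et al.* [12]. Condition (3) is a version of the weak learning conditions of [10] and of Globus-Harris *et al.* [13], and our proof of Theorem 3(a) borrows their conditioning on the predicted value.

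Those algorithms contain explicit partitioning or recalibration steps. We show that single cascade units with ordinary least squares already suffice, and we add vector-valued implicit targets and size lower bounds for individual targets. Błasiok *et al.* [14] obtain related calibration properties for networks that nearly minimize the loss globally. Huang *et al.* [15] analyze residual blocks by boosting, with a weak learning assumption on the learned layers. The targets in Corollary 1(b) are related to the monotone equilibrium networks of [16].

The lower bound in Theorem 2 adapts the Fourier support argument of Eldan and Shamir [17], which Venturi *et al.* [18] extended to product measures. Passing from an oscillating target to a monotone one is an idea of Safran and Shamir [19].

Benefits of depth for training procedures are proved in [20]–[22] for particular input distributions. Ren *et al.* [22] separate logarithmic from constant depth, which we do not. Daniely [23] treats hierarchical families of labels. Our upper bounds instead concern the original constructive algorithm under arbitrary input measures.

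The duality (4) and the exponent in $\gamma^{-2}$ are familiar from boosting [24]. Feldman [25] characterized distribution-independent learning from correlation queries by a margin condition on a class of targets. Theorem 4 concerns one fixed target and candidates of unlimited depth.

## V. Some Practical Concerns

The measure $\mu$ may be the empirical measure of $N$ training patterns. The upper bounds then apply to the training error under the sample objectives. Generalization from the sample needs a separate argument.

Maximizing over all candidates is computationally hard in general. However, the proof of Theorem 1 compares the chosen unit only with the units in the certificate. For a target $\varphi(\sum_jh_j(x_j))$ with each $h_j$ of bounded variation, these are thresholds of single inputs and of the current output. A pool of $O(dN)$ sign units then suffices, and it can be searched exhaustively.

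The upper bounds also hold with direct input-output connections when the inputs are square integrable. The lower bounds are proved without such connections. They use adverse distributions and adverse choices among the permitted units, so they do not exclude larger benefits from depth on particular data.

## VI. Conclusion

Cascade connections extend the distribution-free rate $O(1/n)$ from targets that a shallow network computes to targets that it certifies. This can reduce the network size exponentially. In the worst-case setting of Theorem 3, the first step of the algorithm governs all later steps up to polynomials.

Three questions remain open. For real-valued targets, the exponents of $W$ in Theorem 3 do not match, and the lower bound requires inexact maximization. We have no converse for several outputs. Finally, Corollary 1(a) avoids the nonlinear-output objective of [1] and does not decide whether that objective converges.

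## APPENDIX

### A. Proofs for Section II

Let $\rho_n$ be the supremum of $|\langle e_n,g\rangle|$ over the functions (1) with $\sigma$ replaced by $\operatorname{sgn}$. If $g$ is a sign unit on $\mathbb R^{d+k}$, then $g(x,f_n(x))$ is one of these functions. Also, each coordinate of $e_n$ is orthogonal to the constants and to every coordinate of $f_n$. Therefore
$$\big|\mathbb E[e_n\cdot\Psi(x,f_n(x))]\big|\le b\rho_n\tag{5}$$
whenever $\Psi$ is an affine function of $t$ plus a function of variation at most $b$.

We also use the following fact. A nondecreasing function on $\mathbb R$ with total increase $T$ is a constant plus a function of variation at most $T/2$. This follows by integrating step functions against its Stieltjes measure, using both $\operatorname{sgn}(t-a)$ and $-\operatorname{sgn}(a-t)$ at jumps.

**Lemma 1.** *If a $\tau$-run satisfies $\|e_i\|^2\le\varepsilon+B\rho_i$ for all $i$, then $\|e_n\|^2\le\varepsilon+B^2/(\tau^2n)$.*

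*Proof.* Since $|g|\le1$, we have $S_2\le S_1\le S_3\le S_{fujita}$. The last quantity is exactly the decrease in squared error when $g$ is installed. Moreover, $\sigma(\lambda u+\sqrt\lambda)\to\operatorname{sgn}u$ as $\lambda\to\infty$, so $\sup S_2\ge\rho_i^2$ by dominated convergence. Each step therefore lowers the squared error by at least $\tau^2\rho_i^2$.

Put $a_i=\|e_i\|^2-\varepsilon$, and assume $a_n>0$. For $i<n$,
$$a_i-a_{i+1}\ge\frac{\tau^2a_i^2}{B^2}\ge\frac{\tau^2a_ia_{i+1}}{B^2}.$$
Divide by $a_ia_{i+1}$ and sum over $i$. □

**Proof of Theorem 1.** Substitute $t=f_n(x)$ in (2) and integrate. By (5), $\|e_n\|^2\le B\rho_n$. Now apply Lemma 1. □

**Proof of Corollary 1.** (a) We have $|h|\le b$, and $\kappa(u)=Lu-\varphi(u)$ is nondecreasing. Define
$$\psi(t)=\sup\big(\{u\in[-b,b]:\varphi(u)\le t\}\cup\{-b\}\big),\qquad \Phi(x,t)=Lh(x)-\kappa(\psi(t))-t.$$
Then $\Phi-(f-t)=\kappa(h)-\kappa(\psi(t))$. If $f(x)>t$, then $h(x)\ge\psi(t)$. If $f(x)<t$, then $h(x)\le\psi(t)$. This proves (2). The function $\kappa\circ\psi$ is nondecreasing with total increase at most $2Lb$, so the cost is at most $2Lb$.

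(b) Take $\Phi=(G(x,t)-t)/\lambda$. Condition (2) follows from
$$(G(x,t)-t)\cdot(f-t)=|f-t|^2-(G(x,f)-G(x,t))\cdot(f-t)\ge\lambda|f-t|^2.$$

(c) Write $f=\max_j\ell_j$ and take $\Phi=\sum_j\mathbf 1\{\ell_j(x)>t\}-t$, of cost $m/2$. If $f>t$, then $\Phi\ge1-t\ge f-t$. Otherwise $\Phi=-t\le f-t$. □

**Proof of Theorem 2.** The function $h=d^{-1}\sum_j\operatorname{sgn}x_j$ has variation at most 1. Its consecutive values differ by $2/d$, and the corresponding increments of $f^{(d)}$ are $0$ or $2/d$. Thus Corollary 1(a) applies with $L=b=1$.

For the lower bound, choose a real Schwartz function $v$ with $\int v^2=1$ and $v(0)\ne0$ whose Fourier transform is supported in $[-1,1]$. The input density is $v^2$. Put $V(x)=\prod_jv(x_j)$.

We have $(-1)^{s}=2df^{(d)}-2s+1$. For $F$ as in the theorem, $G=2dF-2s+1$ is a sum of at most $n+d+1$ polynomially bounded ridge functions, and
$$2d\,\|f^{(d)}-F\|=\|((-1)^s-G)V\|_{L^2(dx)}.$$
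The distributional Fourier transform of a ridge function in direction $w\neq0$ is supported on $\mathbb Rw$. Hence the transform of $GV$ is supported on at most $n+d+1$ tubes of the form $\mathbb Rw+[-1,1]^d$.

With the unitary transform, the squared modulus of the transform of $(-1)^sV$ is a product probability density. Each factor is $p=|\widehat{v\operatorname{sgn}}|^2$. Since $v\operatorname{sgn}$ has a jump, $p$ does not have bounded support. The function $a\mapsto\int_{a-2}^{a+2}p$ is continuous and vanishes at infinity, so its maximum is some $\kappa<1$.

Consider one tube, and suppose that $w_1$ is a coordinate of $w$ of largest absolute value. Every point $\xi$ of the tube satisfies $|\xi_j-(w_j/w_1)\xi_1|\le2$ for all $j$. Conditioning on $\xi_1$ shows that the tube has mass at most $\kappa^{d-1}$. By Plancherel's theorem,
$$4d^2\|f^{(d)}-F\|^2\ge1-(n+d+1)\kappa^{d-1}\ge\tfrac12$$
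when $d\ge C\log n$. □

### B. Proofs for Real-Valued Targets

The next lemma shows that single cascade units can test the residual within a narrow range of output values.

**Lemma 2.** *Let $X$ and $\Lambda$ be as in Theorem 3, and fix $\psi\in C_c^\infty(\mathbb R)$. For every sign unit $g$ on $\mathbb R^d$ and all reals $a,a'$, the function $g(x)\psi(at+a')$ has variation at most $C_\psi\Lambda$ on $X\times\mathbb R$.*

*Proof.* We first recall, by the standard Radon inversion argument, that every $G\in C_c^\infty(\mathbb R^2)$ has finite variation. Up to a constant factor, $G(y)$ is the integral over unit vectors $\theta$ of $k_\theta(\theta\cdot y)$, where
$$k_\theta(u)=\int|\lambda|\hat G(\lambda\theta)e^{i\lambda u}\,d\lambda.$$
The functions $\lambda|\lambda|\hat G(\lambda\theta)$ are bounded in $H^1(\mathbb R)$, so the derivatives $k_\theta'$ are bounded in $L^1$. Since $k_\theta$ vanishes at infinity,
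$$k_\theta(u)=\tfrac12\int\operatorname{sgn}(u-c)\,k_\theta'(c)\,dc.$$
This gives the required representation. Affine substitutions do not increase its cost.

Next, the system $g(x)(w\cdot x+w_0)\ge1$ for $x\in X$ is feasible and has integer coefficients. By Cramer's rule, it has a solution with entries at most $(d+1)!\,q^d$ in absolute value. Thus $g=\operatorname{sgn}u$ for an affine function $u$ with $1\le|u|\le2^J$ on $X$, where $J\le C\Lambda$ is an integer.

Fix a smooth $\zeta$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. The function $\chi(u)=\operatorname{sgn}(u)(\zeta(u)-\zeta(2u))$ belongs to $C_c^\infty$, and
$$g(x)=\sum_{i=0}^J\chi(2^{-i}u(x))\qquad\text{on }X.$$
Apply the first paragraph to $G(y_1,y_2)=\chi(y_1)\psi(y_2)$ and add the $J+1$ terms. □

**Proof of Theorem 3(a).** Write $F=f_n$, $e=e_n$ and $\rho=\rho_n$. Let $\bar F$ be $F$ clipped to $[0,1]$. Then
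$$\|e\|^2=\langle e,f\rangle=\langle e,\bar F\rangle+\langle e,f-\bar F\rangle .$$
The first term is at most $\rho/2$ by (5). On each of $\{F<0\}$ and $\{F>1\}$ the residual has constant sign, so its $L^1$ mass there is at most $\rho/2$. Hence
$$\|e\|^2\le\mathbb E[e^2;\,0\le F\le1]+2\rho.\tag{6}$$

Fix a smooth $\psi\ge0$, supported in $[-1,1]$, whose integer translates sum to 1. Put $\delta=\varepsilon/W$, and define
$$\omega_j=\psi(F/\delta-j),\qquad 0\le j\le\lceil1/\delta\rceil.$$
These weights sum to at most 1 everywhere, and to 1 where $0\le F\le1$. When $p_j=\mathbb E\omega_j>0$, let the subscript $j$ refer to the probability measure $\omega_j\mu/p_j$. Under this measure, $|F-j\delta|\le\delta$ and $|e|\le2$.

By Lemma 2 and (5), $p_j|\mathbb E_j[eg]|\le C\Lambda\rho$ for every sign unit $g$ of $x$, including $g=1$. Therefore
$$\operatorname{Cov}_j(f,g)=\operatorname{Cov}_j(e,g)+\operatorname{Cov}_j(F,g)\le C\Lambda\rho/p_j+\delta .$$
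Applying (3) to the distribution of $x$ under the $j$th measure gives
$$\operatorname{Var}_jf\le2\varepsilon+CW\Lambda\rho/p_j.$$
It follows that
$$\mathbb E_je^2\le2\operatorname{Var}_jf+2\delta^2+2|\mathbb E_je|\le6\varepsilon+CW\Lambda\rho/p_j .$$
Multiply by $p_j$ and sum over the at most $3W/\varepsilon$ indices. With (6), this yields
$$\|e\|^2\le6\varepsilon+C\Lambda W^2\varepsilon^{-1}\rho.$$
Lemma 1 completes the proof. □

**Proof of Theorem 3(b).** Assume $W>8$, and let $K\ge8$ be the largest even integer below $W$. Choose $\nu$ for which (3) fails with $K$ in place of $W$. Put
$$r=f-\mathbb E_\nu f,\qquad p=\mathbb E_\nu r_+,\qquad\eta=\max_A|\mathbb E_\nu[r\mathbf 1_A]|,$$
where $A$ ranges over halfspaces. The maximal covariance in (3) is $2\eta$. Also $\operatorname{Var}_\nu f=\mathbb E_\nu[r(f-\frac12)]\le p$. Consequently,
$$\varepsilon<p\le\tfrac14,\qquad \eta<\frac p{2K}.$$

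*The distribution.* Draw $x$ from $\nu$. If $r(x)>0$, draw $z$ uniformly from the odd numbers in $\{1,\dots,2K\}$. Otherwise draw it from the even numbers. Call $\{z=i\}$ block $i$. Its mass is at most $1/K$.

Identify a candidate with the set on which it equals 1. We construct $K$ steps while maintaining two properties, for some $j$ no larger than the number of steps taken:

- Blocks $1,\dots,j$ have been installed as units.
- Every installed unit is a subset of their union $I$.

Let $R$ be the complement of $I$. It contains the last $K/2$ pairs of blocks, so $\mu(R)\ge1/2$. On $R$, the network output is the mean of $f$ over $R$. The squared error is therefore at least $\frac12\operatorname{Var}_\nu f>\varepsilon/2$.

The function $\mathbf 1_I$ is an affine function of installed units, and the support of $\mu$ is finite. By using a large weight on $\mathbf 1_I$, we see that $A\cap I$ is a candidate whenever $A$ is. Similarly, block $j+1$, denoted $D$, is a candidate. Installing either set preserves both properties. It remains to show that one of them is a permitted choice.

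*Correlations on $R$.* On block $i>j$, a candidate $A$ is a halfspace $A_i=\{w\cdot x\ge\theta_i\}$, with $\theta_i$ monotone in $i$. So $a_i=\mathbb E_\nu[r_+\mathbf 1_{A_i}]$ is a monotone sequence in $[0,p]$, and
$$\Big|\mathbb E[r\mathbf 1_{A\cap R}]-\frac1K\sum_{i=j+1}^{2K}(-1)^{i+1}a_i\Big|\le\eta .$$
If $j$ is even, the alternating sum lies in $[-p,p]$, and $e=r$ on $R$. If $j$ is odd, the sum lies in $[-p,0]$, and $e=r+p/(K\mu(R))$ on $R$. In both cases,
$$|\langle e,\mathbf 1_{A\cap R}\rangle|\le\frac pK+\eta\le\frac{3p}{2K},\qquad
|\langle e,\mathbf 1_D\rangle|\ge\frac pK\Big(1-\frac2K\Big)\ge\frac{3p}{4K}.\tag{7}$$

*The objectives $S_1$ and $S_2$.* Let $A$ be a maximizer. By (7),
$$|\langle e,\mathbf 1_A\rangle|\le|\langle e,\mathbf 1_{A\cap I}\rangle|+2|\langle e,\mathbf 1_D\rangle|.$$
Thus $A\cap I$ or $D$ is permitted when $\tau\le1/3$.

*The objectives $S_3$ and $S_{fujita}$.* Take a maximizer $A$. Complement it if necessary, so that $\mu(A)\le1/2$ for $S_3$, or $\mu(A\cap R)\le\mu(R)/2$ for $S_{fujita}$. The projection $P_n$ acts separately on $I$ and $R$, and on $R$ it takes the mean. For either objective, the Cauchy–Schwarz inequality gives
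$$S(A)\le2S(A\cap I)+\frac{2\langle e,\mathbf 1_{A\cap R}\rangle^2}{\mu(A\cap R)}\le2S(A\cap I)+\frac{3p}K.$$
The second inequality uses (7) and $|e|\le1$ on $R$. By (7) again, $S(D)\ge9p^2/(16K)$. Since $\varepsilon<p\le1/4$,
$$S(A)\le\frac6\varepsilon\max\{S(A\cap I),S(D)\}.$$
One of the two sets is therefore permitted when $\tau^2\le\varepsilon/6$.

In all cases, $n_\tau(f,\varepsilon/2)>K\ge W-2$. □

**Proof of Corollary 2.** By Theorem 3(b), $W\le n+8$. Put $\delta=2\sqrt\varepsilon$. For a level $a$, let $X_1=\{f\ge a+\delta\}$ and $X_0=\{f\le a-\delta\}$, and suppose both are nonempty.

Given distributions $\nu_y$ on $X_y$, let $\nu$ be proportional to $(\nu_0+\nu_1)/|f-a|$. Then $\mathbb E_\nu f=a$. After the normalizing factor is cancelled, (3) gives
$$W\max_g(\mathbb E_{\nu_1}g-\mathbb E_{\nu_0}g)\ge\sum_{y=0,1}\mathbb E_{\nu_y}\Big[|f-a|-\frac\varepsilon{|f-a|}\Big]\ge3\sqrt\varepsilon.$$
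So these sets have margin at least $3\sqrt\varepsilon/W$.

Sample units from a maximizing combination in (4). By Hoeffding's inequality and a union bound over $X$, some average of $CW^2\varepsilon^{-1}\log(2|X|)$ units separates the two sets. A second-layer unit thus gives a function $u_a\in\{0,1\}$ equal to $y$ on $X_y$. If one of the sets is empty, take $u_a$ constant.

The function $\delta\sum_{1\le i\le1/\delta}u_{i\delta}$ is within $2\delta$ of $f$ and has the stated size. □

### C. Proof of Theorem 4

By (4), $f=\varphi(h)$, where $h$ has variation at most 1 and $\varphi$ is nondecreasing and $1/\gamma$-Lipschitz. Corollary 1(a) gives the upper bound.

For the lower bounds, fix minimizers $\nu_0,\nu_1$ in (4). A distribution with balanced labels shows that $n_\tau(f,\varepsilon)\ge1$, so we may ignore cases in which a claimed bound is below 1.

**The first lower bound.** Let $\tau<1$ and $\theta=20\gamma/(1-\tau)$. We may assume $\theta\le1$. Draw $y$ uniformly from $\{0,1\}$. Given $y$, draw independently
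$$x\sim\nu_y,\qquad z\sim\mathcal N\big(0,(1+\theta y)^2I\big),$$
where $z$ has more than $1/(2\theta^2)$ coordinates. We build a run whose units do not depend on $x$.

Suppose $n\le1/(2\theta^2)$ such units are installed. They depend only on the projection of $z$ onto a subspace $U$ of dimension at most $n$. The two conditional laws of this projection have Kullback–Leibler divergence at most
$$n\big(\theta+\theta^2/2-\log(1+\theta)\big)\le n\theta^2\le\tfrac12.$$
By Pinsker's inequality, their densities satisfy $\int\min(p_0,p_1)\ge1/2$. Hence
$$\|e_n\|^2\ge\tfrac12\int\min(p_0,p_1)\big(f_n^2+(1-f_n)^2\big)\ge\tfrac18 .$$

Take a unit vector $u\perp U$ and let $g=\operatorname{sgn}(u\cdot z-1)$. Its conditional mean, given $y$ and the projection onto $U$, is $c_0+cy$, where
$$c=2\Pr\{(1+\theta)^{-1}\le\mathcal N(0,1)<1\}\ge\theta/5.$$
So $\langle e_n,g\rangle=c\|e_n\|^2\ge\theta/40$. The supremum $\rho'$ of the correlations of candidates not depending on $x$ is therefore at least $\theta/40$.

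For an arbitrary candidate $g$, the function $\bar g(z)=\mathbb E_{x\sim\nu_0}g(x,z)$ is an average of such candidates. For fixed $z$, the function $g(\cdot,z)$ is a sign unit. Thus (4) gives
$$|\langle e_n,g-\bar g\rangle|\le\gamma\,\mathbb E|e_n|\le\gamma/2.$$
It follows that $\rho_n\le\rho'+\gamma/2$. Since $(1-\tau)\rho'\ge\gamma/2$, we obtain $\rho'>\tau\rho_n$, so the run can be continued without $x$. This proves
$$n_\tau(f,\varepsilon)>\frac1{2\theta^2}=\frac{(1-\tau)^2}{800\gamma^2}.$$

**The second lower bound.** Put $K=(24d\gamma)^{-1/2}$. We may assume $K\ge2$.

*Reduction to a spanning distribution.* Choose an affine subspace $E$ that maximizes
$$(\nu_0+\nu_1)(E)\Big(1-\frac1{2d}\Big)^{\dim E}.$$
Comparison with $\mathbb R^d$ gives $(\nu_0+\nu_1)(E)\ge1$. Let $\bar\nu$ be the normalized restriction of $\nu_0+\nu_1$ to $E$. Every proper affine subspace of $E$ has $\bar\nu$-mass at most $1-1/(2d)$.

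On the finite set $X=X_0\cup X_1$, the intersection of $E$ with a halfspace $A=\{\ell'\ge0\}$ is a difference of two nested halfspaces. Indeed, take an affine $\ell$ that vanishes on $E$ and nowhere on $X\setminus E$, and compare $\{T\ell+\ell'\ge0\}$ with $\{T\ell-1\ge0\}$ for large $T$. Hence
$$|\nu_1(A\cap E)-\nu_0(A\cap E)|\le\gamma.$$
In particular, both measures charge $E$, and the conditional distributions $\nu_y'=\nu_y(\cdot\mid E)$ satisfy
$$|\nu_y'(A)-\bar\nu(A)|\le|\nu_1'(A)-\nu_0'(A)|\le4\gamma.\tag{8}$$

Since $X$ is finite, there is $Q>1$ with the following property. If a linear function has oscillation at most 1 on a subset of $X\cap E$ that affinely spans $E$, then its oscillation on $X\cap E$ is less than $Q$.

*The distribution and the residual.* Put $\alpha=1-1/K$. Block $i\ge1$ has mass $(1-\alpha)\alpha^{i-1}$. On this block, $z=Q^i$ and $x\sim\nu'_{i\bmod2}$.

Suppose the units $\operatorname{sgn}(Q^i-z)$ for $i\le j$ are installed. The residual vanishes on the first $j$ blocks. The remaining blocks have mass $M=\alpha^j$, and the output there is the mean label. Therefore
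$$\|e_j\|^2=\frac{M\alpha}{(1+\alpha)^2}\ge\frac{2M}9.\tag{9}$$

Let $T_i$ be the integral of $e_j$ over blocks $j+1,\dots,i$. Up to a common sign, the sequence $T_{j+1},T_{j+2},\dots$ is
$$P,\ 0,\ \alpha^2P,\ 0,\ \alpha^4P,\ \dots,\qquad\text{where } P=\frac{M(1-\alpha)\alpha}{1+\alpha}\ge\frac M{3K}.$$
The next unit $\operatorname{sgn}(Q^{j+1}-z)$ corresponds to a set $A$ with $|\langle e_j,\mathbf 1_A\rangle|=P$. We show that no candidate does better.

*Optimality of the next unit.* On block $i>j$, a candidate set is a halfspace $A_i$ with normal $w$ and threshold $\theta_i=\theta_0+aQ^i$. By taking complements, we may assume $a\ge0$ and $A_{i+1}\subseteq A_i$; the halfspaces may then be open. Put $a_i=\bar\nu(A_i)$.

Suppose first that $a_{j+1}-a_{j+2}\le1-1/(2d)$. Summation by parts and (8) give
$$|\langle e_j,\mathbf 1_A\rangle|\le\sum_{i>j}|T_i|(a_i-a_{i+1})+4\gamma M\le P-\frac{(1-\alpha^2)P}{2d}+4\gamma M\le P.$$
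The last inequality holds because $(1-\alpha^2)P/(2d)\ge M/(6dK^2)=4\gamma M$.

Otherwise, the points of $X\cap E$ in $A_{j+1}\setminus A_{j+2}$ affinely span $E$. The oscillation of $w\cdot x$ on $X\cap E$ is then less than
$$Q(\theta_{j+2}-\theta_{j+1})=\theta_{j+3}-\theta_{j+2}.$$
Some point of $X\cap E$ has $w\cdot x\le\theta_{j+2}$, so $A_i$ misses $X\cap E$ for all $i\ge j+3$. Only blocks $j+1$ and $j+2$ contribute. The residual is constant on each, and its two integrals are $P$ and $-P$ in some order. Again $|\langle e_j,\mathbf 1_A\rangle|\le P$.

The successive thresholds in $z$ thus form an exact run. For $j\le K/2$ we have $\alpha^j\ge1/2$, so (9) gives $\|e_j\|^2\ge1/9$. Hence
$$n_\tau(f,\varepsilon)>\frac K2\ge\frac1{10\sqrt{d\gamma}}.\qquad\square$$
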